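# A Short Proof of the Sum-Rate Outer Bound for Multi-User Interference Channels with Less-Noisy Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani and Khandani proved a single-letter outer bound on the sum-rate capacity of the memoryless $K$-user Interference Channel (IC) in which each receiver is less noisy than the next, given the inputs of all later users. Their proof is a recursion over the receivers. We show that no recursion is needed. After a shift of index, the bound from Fano's inequality becomes a sum of differences between neighboring receivers, and each difference is reduced to single-letter form separately by a telescoping sum. The proof is self-contained, keeps the original hypotheses, and treats discrete and Gaussian channels together. Their sum-capacity theorem and their two bounds for groups of users follow, each under its original conditions.**

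## I. INTRODUCTION

When several wireless links share a medium, the rate of each link depends on what the others transmit. The Interference Channel (IC) is the standard model of this situation. Fano's inequality easily bounds its sum-rate by an expression involving whole codewords. The difficult part of a converse is to replace that expression by one involving a single channel use.

For the Gaussian IC with noisy interference, this was done in [1]–[3] by pairing entropy terms of opposite signs that belong to different receivers. Cadambe and Jafar [4] treated a class of many-to-one channels using a single-letter bound on the difference between the entropies of an output sequence and a degraded version of it. Genie-aided bounds for discrete channels appear in [5] for two users and in [6] for $K$ users.

The result considered here is the outer bound of Farsani and Khandani [7, Th. 1] for $K$ receivers ordered by a conditional form of the less-noisy relation of [8]. The only earlier proof we know is the sequential one developed in [9] and [7]. It absorbs one receiver at a time. Each stage reverses the direction of the chain rule, cancels terms by the Csiszár–Körner identity, and passes a leftover output sequence to the next stage. It ends with separate cases for even and odd $K$, and a Markov argument that removes the remaining codeword symbols [7, (17)–(35)].

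In this paper, we regroup the terms *before* expanding them in time. The sum then splits into $K$ differences, each comparing two neighboring receivers under exactly the conditioning that appears in the hypothesis. Nothing passes from one difference to another. The recursion, the alternating directions, the parity cases and the final Markov argument are all replaced by the four-line calculation (7).

The tools are known. The regrouping follows the idea of [1]–[4], and the closest precedent is [4, Lemma 1], which concerns one degraded pair. Lemma 1 below is the Csiszár–Körner identity in telescoped form [10, Lemma 17.12]; see also [11], and [12] for exchanging less-noisy outputs one coordinate at a time. Lemma 2 is a conditional form of the concavity property of less-noisy channels [13], and its averaging step also occurs in [7, Lemma 2]. Our contribution is the observation that regrouping decouples the $K$-user problem. Both lemmas are proved here in a few lines, and no result of [7] is assumed.

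Section II gives the model and the two lemmas. Section III proves the outer bound and derives its consequences.

## II. PRELIMINARIES

A $K$-user IC is a memoryless channel $\mathbb P(y_1,\dots,y_K|x_1,\dots,x_K)$, used without feedback, with discrete or continuous alphabets. The messages are independent and uniform on finite sets. Transmitter $i$ maps its message to a codeword $X_i^n$, and receiver $i$ estimates that message from $Y_i^n$. The sum-rate capacity $\mathcal C_{sum}$ is the supremum of $\sum_iR_i$ over rates achievable with vanishing average error probability. In the Gaussian IC, $Y_j=\sum_i a_{ji}X_i+Z_j$ with standard Gaussian noise $Z_j$, and transmitter $i$ has average power at most $P_i$.

We write
$$\mathbf X\triangleq(X_1,\dots,X_K),\qquad S_i\triangleq(X_{i+1},\dots,X_K).$$
Thus $S_0=\mathbf X$. By convention, $S_K$ and $Y_{K+1}$ are constants. The symbols at time $t$ are $\mathbf X_t$, $S_{i,t}$ and $Y_{i,t}$. For any sequence, $A^t=(A_1,\dots,A_t)$ and $A_{t+1}^n=(A_{t+1},\dots,A_n)$.

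Let $\mathcal P_i$ be the set of all distributions of the form $P_{UX_1\dots X_i}P_{X_{i+1}}\cdots P_{X_K}$, with the outputs drawn from the channel so that $U\to\mathbf X\to(Y_1,\dots,Y_K)$ is a Markov chain. As in [7], no power constraint is placed on these distributions. The less-noisy conditions are
$$I(U;Y_{i+1}|S_i)\le I(U;Y_i|S_i)\quad\text{on }\mathcal P_i,\qquad i=1,\dots,K-1. \tag{1}$$
These are the conditions [7, (12)], with the index shifted by one.

***Lemma 1.*** *Let $T$ take finitely many values, let $C,A^n,B^n$ be arbitrary, and put $U_t=(C,A^{t-1},B_{t+1}^n)$. Then*
$$I(T;A^n|C)-I(T;B^n|C)=\sum_{t=1}^n\big[I(T;A_t|U_t)-I(T;B_t|U_t)\big]. \tag{2}$$

*Proof of Lemma 1)* The proof is in Appendix A. ■

***Lemma 2.*** *Assume (1), and let $1\le i\le K$. Suppose that $\mathbf X$ takes finitely many values, that $U\to\mathbf X\to(Y_1,\dots,Y_K)$ is a Markov chain, and that $S_i$ is a function of $U$. Then*
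$$I(\mathbf X;Y_i|U)-I(\mathbf X;Y_{i+1}|U)\le I(\mathbf X;Y_i|S_i)-I(\mathbf X;Y_{i+1}|S_i). \tag{3}$$

*Proof of Lemma 2)* The proof is in Appendix B. ■

## III. MAIN RESULTS

We first prove the outer bound [7, Th. 1]. The rest of the section deduces the other three theorems of [7]. Every supremum is over the distributions $P_QP_{X_1|Q}\cdots P_{X_K|Q}$ that meet the power constraints, if any, where $Q$ is a finite time-sharing variable.

***Theorem 1.*** *If a $K$-user IC satisfies (1), then*
$$\mathcal C_{sum}\le\sup\ \sum_{i=1}^K I(X_i;Y_i|X_{i+1},\dots,X_K,Q). \tag{4}$$

*Proof of Theorem 1)* Take a sequence of codes achieving $(R_1,\dots,R_K)$. A code has finitely many codewords, so every mutual information below is finite, whatever the alphabets. Fano's inequality and the independence of $X_i^n$ and $S_i^n$ give
$$n(R_i-\epsilon_n)\le I(X_i^n;Y_i^n)\le I(X_i^n;Y_i^n|S_i^n),\qquad \epsilon_n\to0. \tag{5}$$

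Since $S_{i-1}=(X_i,S_i)$ is part of $\mathbf X$, the chain rule gives
$$I(X_i;Y_i|S_i)=I(\mathbf X;Y_i|S_i)-I(\mathbf X;Y_i|S_{i-1}).$$
Sum over $i$ and shift the index of the negative terms. The boundary terms $I(\mathbf X;Y_1|S_0)$ and $I(\mathbf X;Y_{K+1}|S_K)$ are zero, so
$$\sum_{i=1}^K I(X_i;Y_i|S_i)=\sum_{i=1}^K\big[I(\mathbf X;Y_i|S_i)-I(\mathbf X;Y_{i+1}|S_i)\big]. \tag{6}$$
This identity holds for blocks as well as for single letters. With $U_{i,t}\triangleq(S_i^n,Y_i^{t-1},Y_{i+1,t+1}^n)$, we obtain
$$\begin{aligned}
\sum_{i=1}^K I(X_i^n;Y_i^n|S_i^n)
&\overset{(a)}{=}\sum_{i=1}^K\big[I(\mathbf X^n;Y_i^n|S_i^n)-I(\mathbf X^n;Y_{i+1}^n|S_i^n)\big]\\
&\overset{(b)}{=}\sum_{t=1}^n\sum_{i=1}^K\big[I(\mathbf X_t;Y_{i,t}|U_{i,t})-I(\mathbf X_t;Y_{i+1,t}|U_{i,t})\big]\\
&\overset{(c)}{\le}\sum_{t=1}^n\sum_{i=1}^K\big[I(\mathbf X_t;Y_{i,t}|S_{i,t})-I(\mathbf X_t;Y_{i+1,t}|S_{i,t})\big]\\
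&\overset{(d)}{=}\sum_{t=1}^n\sum_{i=1}^K I(X_{i,t};Y_{i,t}|S_{i,t}).
\end{aligned} \tag{7}$$
Steps (a) and (d) are (6). Because the channel is memoryless, $(\mathbf X^n,U_{i,t})\to\mathbf X_t\to(Y_{1,t},\dots,Y_{K,t})$ is a Markov chain. Step (b) is Lemma 1 with $T=\mathbf X^n$, where this chain lets us replace $\mathbf X^n$ by $\mathbf X_t$ in the $t$-th term. Step (c) is Lemma 2, which applies by the same chain and because $U_{i,t}$ contains $S_{i,t}$.

Finally, let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $X_i=X_{i,Q}$ and $Y_i=Y_{i,Q}$. These inputs are independent given $Q$ and meet the power constraints. The last line of (7) equals $n\sum_iI(X_i;Y_i|S_i,Q)$. Combining this with (5) and letting $n\to\infty$ proves (4). ■

***Remark 1.*** The proof uses (1) only through Lemma 2, and there only for distributions in which $S_i$ is deterministic.

***Remark 2.*** Replacing $Y_{k+1},\dots,Y_K$ by constants preserves (1). Hence the inequality between the two ends of (7) also holds with $i$ restricted to $1,\dots,k$. Given $w_1\ge\dots\ge w_K\ge w_{K+1}=0$, multiply the $k$-th of these inequalities by $w_k-w_{k+1}$ and add. Under (1), all achievable rates therefore satisfy the weighted bound
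$$\sum_iw_iR_i\le\sup\ \sum_iw_i\,I(X_i;Y_i|S_i,Q).$$

A stronger ordering of the receivers makes (4) tight. This is [7, Th. 2], and the coding scheme below is the one used there.

***Theorem 2.*** *Suppose that a finite-alphabet or Gaussian IC satisfies*
$$I(U;Y_i|S_i)\le I(U;Y_j|S_i)\quad\text{on }\mathcal P_i,\qquad 1\le j<i\le K. \tag{8}$$
*Then (4) holds with equality.*

*Proof of Theorem 2)* When $S_i$ is deterministic, the $i$-th condition in (1) is (8) for the receivers $i+1$ and $i$. So (4) holds by Remark 1.

For achievability, fix $P_Q\prod_iP_{X_i|Q}$ and draw the codebooks independently given a common time-sharing sequence. Receiver $j$ decodes the messages $K,K-1,\dots,j$ in this order, treating the undecoded signals as noise. By the standard successive-decoding theorem for multiple access channels [14, Ch. 4], its average error probability vanishes if $R_i<I(X_i;Y_j|S_i,Q)$ for every $i\ge j$ with $R_i>0$. Applying (8) with $U=X_i$ for each value of $Q$ gives
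$$\min_{j\le i}I(X_i;Y_j|S_i,Q)=I(X_i;Y_i|S_i,Q).$$
Hence the rates $I(X_i;Y_i|S_i,Q)$, $i=1,\dots,K$, can be approached simultaneously. ■

We now turn to groups of users. Label the users in any order, choose $0=i_0<i_1<\dots<i_\mu=K$, and put
$$G_\theta=\{i_{\theta-1}+1,\dots,i_\theta\},\qquad \tilde X_\theta=(X_l)_{l\in G_\theta},\qquad W_k=(X_l)_{l\in G_\theta,\,l\le k}\quad(k\in G_\theta).$$

***Theorem 3.*** *Consider a $K$-user IC in either of the following settings.*

*(A) $\tilde Y_\theta=(Y_l)_{l\in G_\theta}$ for every $\theta$.*

*(B) $\tilde Y_\theta=Y_{i_\theta}$ for every $\theta$, and whenever $k$ and $k+1$ lie in the same group,*
$$I(U,W_k;Y_k|S_k)\le I(U,W_k;Y_{k+1}|S_k)\quad\text{on }\mathcal P_k. \tag{9}$$

*Suppose also that*
$$I(U;\tilde Y_{\theta+1}|S_{i_\theta})\le I(U;\tilde Y_\theta|S_{i_\theta})\quad\text{on }\mathcal P_{i_\theta},\qquad\theta=1,\dots,\mu-1. \tag{10}$$
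*Then*
$$\mathcal C_{sum}\le\sup\ \sum_{\theta=1}^\mu I(\tilde X_\theta;\tilde Y_\theta|S_{i_\theta},Q). \tag{11}$$

Setting (A) is [7, Th. 4], and setting (B) is [7, Th. 3]. In the first group $(W_k,S_k)=\mathbf X$, so $U$ drops out of (9), in agreement with [7, (45)]. The reduction to groups below follows [7].

*Proof of Theorem 3)* We first show that achievable rates satisfy
$$n\sum_{l\in G_\theta}R_l\le I(\tilde X_\theta^n;\tilde Y_\theta^n|S_{i_\theta}^n)+o(n). \tag{12}$$
In setting (A), this is (5) applied to the messages of the group jointly.

In setting (B), let $k$ and $k+1$ lie in $G_\theta$. Lemma 1 gives
$$I(W_k^n;Y_k^n|S_k^n)-I(W_k^n;Y_{k+1}^n|S_k^n)=\sum_{t=1}^n\big[I(W_k^n;Y_{k,t}|U_{k,t})-I(W_k^n;Y_{k+1,t}|U_{k,t})\big].$$
Given a value of $U_{k,t}$, the variable $S_{k,t}$ is deterministic, and the outputs at time $t$ are still drawn from $\mathbf X_t$ through the channel. Thus (9) with $U=W_k^n$ shows that every summand is at most zero. By the chain rule,
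$$I(W_k^n;Y_k^n|S_k^n)+I(X_{k+1}^n;Y_{k+1}^n|S_{k+1}^n)\le I(W_{k+1}^n;Y_{k+1}^n|S_{k+1}^n).$$
Adding these inequalities along the group and using (5) proves (12).

In both settings, (10) and Remark 1 let us apply (7) to the $\mu$-user channel with inputs $\tilde X_\theta$ and outputs $\tilde Y_\theta$, driven by the original code. We conclude with the same $Q$ as in Theorem 1, given which all $K$ original inputs are independent. ■

## CONCLUSION

Identity (6) writes the sum-rate expression as a sum of differences between neighboring receivers. Under the less-noisy conditions (1), further conditioning cannot increase any of these differences, so each one is reduced to single-letter form by one telescoping sum. This proves the outer bound of [7] for every $K$ without a recursion over the receivers.

## Appendix A

Proof of Lemma 1

Put $f_t=I(T;A^t,B_{t+1}^n|C)$ for $0\le t\le n$. These numbers are at most $H(T)<\infty$. By the chain rule, $f_t$ and $f_{t-1}$ exceed $I(T;A^{t-1},B_{t+1}^n|C)$ by $I(T;A_t|U_t)$ and $I(T;B_t|U_t)$, respectively. So the $t$-th summand in (2) is $f_t-f_{t-1}$. The sum is $f_n-f_0$, which is the left side of (2). ■

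## Appendix B

Proof of Lemma 2

For $j\in\{i,i+1\}$, expanding $I(U,\mathbf X;Y_j|S_i)$ in both orders gives
$$I(\mathbf X;Y_j|S_i)=I(U;Y_j|S_i)+I(\mathbf X;Y_j|U),$$
and all three terms are at most $H(\mathbf X)<\infty$. The right side of (3) minus its left side is therefore
$$I(U;Y_i|S_i)-I(U;Y_{i+1}|S_i).$$
For $i=K$, this is nonnegative because $Y_{K+1}$ is constant. For $i<K$, condition on $S_i=s$. The channel law is unchanged and $X_{i+1},\dots,X_K$ become deterministic, so the conditional distribution lies in $\mathcal P_i$. Apply (1) to it and average over $s$. ■
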